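# On the Convergence of Win-or-Learn-Fast Gradient Dynamics in Zero-sum Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** "Win or Learn Fast" (WoLF) is a standard rule for stabilizing multi-agent learning: a player multiplies its learning rate by a factor $r>1$ whenever it is losing. The rule rests on a theorem of Bowling and Veloso from 2001, which says that the resulting gradient dynamics, WoLF-IGA, converge in two-player games with two actions each. Convergence with more actions has remained open, even in zero-sum games. We settle the zero-sum case. The payoffs always converge to the value of the game. The strategies converge along every trajectory if and only if $r$ is *below* a threshold $r_*$, which is determined by the geodesics of an ellipsoid built from the payoff matrix. If $\gamma$ is the smallest ratio of consecutive singular values of the game on its equilibrium support, then $\gamma^{\pi/2}\le r_*\le\gamma^2$, and both exponents are optimal. In particular, every fixed $r$ fails on an open set of initial points in Rock-Paper-Scissors and, with high probability, in large random games. We also give a WoLF-type rule that needs no knowledge of an equilibrium and converges almost surely in every zero-sum matrix game.

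## 1 Introduction

Gradient ascent is one of the simplest ways for an agent to improve its strategy in a repeated game. When two competing agents both use it, their strategies can circle an equilibrium forever [SKM00]. Bowling and Veloso [BV01, BV02] proposed to repair this by changing only the learning rates. A player is *losing* if its equilibrium strategy would do better against the current opponent than its current strategy does. It learns quickly while losing and slowly while winning. They proved that this algorithm, WoLF-IGA, converges in all $2\times2$ games for every ratio $r>1$ between the two rates. Many later algorithms are built on the same principle.

Their proof follows arcs of ellipses through the four quadrants of a plane, so it is tied to two actions. Conitzer and Sandholm [CS03] singled out this restriction, and later accounts still report only the two-action theorem [AL08, HKBC17, Raw26]. Zero-sum games are the natural place to ask for more, since they are the basic source of the cycles that WoLF was designed to remove. Does WoLF-IGA converge in zero-sum games with more than two actions?

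A small example shows what the answer looks like. In the game

$$A=\begin{pmatrix}3&-1&-2\\-1&3&-2\\-2&-2&4\end{pmatrix},\tag{1}$$

WoLF-IGA with $r=2$ converges from every initial point. With $r=3$ it fails to converge from an open set of initial points. The transition is exactly at $r=9/4$.

The cause is a permanent tie. A loser who learns fast enough catches up at once, the roles switch, and the payoff stays at the value of the game. WoLF reduces the distance to equilibrium only while somebody is losing. With two actions, a tie cannot last unless the players are at equilibrium. With three or more, they can remain tied and keep moving.

We make three contributions.

- **An exact criterion.** In every zero-sum matrix game, the payoffs of WoLF-IGA converge. Its strategies converge along all trajectories if and only if $r<r_*$. We find $r_*$ by showing that permanent ties are geodesics on an ellipsoid. We assume neither uniqueness nor full support of the equilibrium.
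- **Sharp spectral bounds.** We prove $\gamma^{\pi/2}\le r_*\le\gamma^2$ and show that neither exponent can be improved. For $r>\gamma^2$, failure occurs on an open set of initial points, in both continuous and discrete time.
- **A rule that always converges.** We compare the payoff with its own moving average, vary the rate continuously, and add a random diagonal scaling. The resulting algorithm uses only each player's own payoff vector and converges almost surely in every zero-sum matrix game.

## 2 Background and Related Works

We review WoLF-type methods, the tools from min-max optimization and dynamics that we use, and the known convergence guarantees.

### 2.1 Gradient Dynamics and WoLF-type Methods

Infinitesimal Gradient Ascent (IGA) is simultaneous gradient play in the limit of small steps [SKM00]. It extends to any number of actions by Euclidean projection onto the simplex [Zin03]. WoLF-IGA adds the two learning rates described above, and we use its projected form, as in [AL08, Section 2.3].

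Several variants avoid the use of an equilibrium strategy. WoLF-PHC [BV02] moves towards a greedy action and compares its policy with the average policy. PDWoLF [BP03] uses differences of successive policies, and GIGA-WoLF [Bow04] maintains a second, slower strategy. Their dynamics differ from those of WoLF-IGA, and our negative results are not claims about them.

### 2.2 Min-max Optimization

A zero-sum matrix game is the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y)=x^\top Ay,$$

where $A\in\mathbb R^{n_1\times n_2}$ and $\mathcal X,\mathcal Y$ are probability simplices. Write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. For an equilibrium $z^*=(x^*,y^*)$, put

$$M_x(z)=\langle Ay,\,x-x^*\rangle,\qquad M_y(z)=\langle -A^\top x,\,y-y^*\rangle .$$

The Minty inequality says that $M_x+M_y\ge0$. Dou and Li [DL21] treat these one-sided terms separately. They track one player's distance to a solution and slow down the player whose term may be negative. We use this player-by-player accounting in Lemma A.1. In the present setting neither term has a fixed sign, and a player is losing exactly when its own term is positive.

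Last-iterate convergence in matrix games is known for methods that change the update direction, such as extragradient and optimistic gradient [Kor76, WLZL21]. In unconstrained problems it can also be obtained with negative step sizes [SA25]. WoLF keeps the gradient direction and uses positive rates that depend on the state.

In control terms, WoLF is a discontinuous form of the damping feedback of Jurdjevic and Quinn [JQ78], and a permanent tie is a sliding motion [Fil88]. We pass from discrete to continuous time by the limit-curve method of stochastic approximation [BHS05]. Our conserved quantities are the classical integrals of the geodesic flow on an ellipsoid, going back to Jacobi and Joachimsthal, in a determinant form like those of [Mos80, Mum84]. The relation between this flow and spectral problems is also classical [Mos80, Cao90]. We verify directly every identity that we need.

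### 2.3 Convergence Guarantees of WoLF-type Algorithms

Table 1 compares our results with earlier ones. To our knowledge, no earlier work characterizes the convergence of WoLF-IGA beyond two actions.

| Algorithm | Games | Uses an equilibrium | Guarantee |
|---|---|---|---|
| IGA [SKM00] | $2\times2$, general-sum | no | average payoffs converge |
| WoLF-IGA [BV02] | $2\times2$, general-sum | yes | strategies converge for all $r>1$ |
| GIGA-WoLF [Bow04] | $2\times2$, against gradient ascent | no | strategies converge |
| Weighted Policy Learner [AL08] | small benchmark games | no | numerical evidence |
| WoLF-IGA (Theorem 3.1) | **all zero-sum** | yes | payoffs converge; **all trajectories converge iff $r<r_*$** |
| Algorithm 2 (Theorem 3.4) | **all zero-sum** | no | strategies converge almost surely |

*Table 1: Guarantees for gradient play and its variable-rate versions.*

## 3 Main Results

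We first define the threshold. We then state our results for WoLF-IGA and for the modified rule. All proofs are in the appendices.

### 3.1 Problem Setting and Assumptions

The matrix $A$ is arbitrary. Let $\nu$ be the value of the game and $\mathcal Z^*$ its set of equilibria, and put $p(z)=\phi(z)-\nu$. Players observe their exact payoff vectors $Ay$ and $A^\top x$. In discrete time we use the usual step sizes.

**Assumption 1.** The step sizes satisfy $0<\eta_k\le1$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.

By strict complementarity [GT56], there is an equilibrium $z^\circ=(x^\circ,y^\circ)$ whose supports $I,J$ satisfy

$$(Ay^\circ)_i>\nu\quad(i\notin I),\qquad (A^\top x^\circ)_i<\nu\quad(i\notin J).\tag{2}$$

Every equilibrium lies in the face $\mathcal F$ of strategy pairs supported in $I$ and $J$. So these two sets depend only on $A$.

Let $T_I$ be the space of vectors supported in $I$ whose entries sum to zero, and let $P_I$ be the orthogonal projection onto it. Define $T_J$ and $P_J$ likewise. Take a singular value decomposition

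$$B=P_IAP_J=\sum_{j=1}^m\sigma_je_jf_j^\top,\qquad 0<\sigma_1\le\dots\le\sigma_m,$$

and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$.

**Definition (gap and threshold).** If $m\le1$, put $\gamma=r_*=\infty$. Otherwise put

$$\gamma=\min_{j<m}\frac{\sigma_{j+1}}{\sigma_j},\qquad r_*=\min_q\ \sup_{s,s'\ge0}\frac{\|\Sigma^2q(s)\|^2}{\|\Sigma^2q(s')\|^2},\tag{3}$$

where $q$ ranges over the unit-speed geodesics of the ellipsoid $\{q\in\mathbb R^m:\|\Sigma q\|=1\}$.

The minimum exists because the supremum is lower semicontinuous in $(q(0),q'(0))$, which ranges over a compact set.

### 3.2 WoLF Gradient Ascent (WoLF-IGA)

We normalize the slow rate to $1$. The reference equilibrium $z^*$ that defines $M_x$ and $M_y$ is arbitrary.

> **Algorithm 1: WoLF gradient descent-ascent**
>
> **Input:** $z_0\in\mathcal Z$, a ratio $r>1$, an equilibrium $z^*$, step sizes $\eta_k$.
>
> For $k=0,1,\dots$:
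> 1. (Rate of $x$) Set $\alpha_k=r$ if $M_x(z_k)>0$ and $\alpha_k=1$ if $M_x(z_k)<0$. At a tie, use any value in $[1,r]$.
> 2. (Rate of $y$) Choose $\beta_k$ from $M_y(z_k)$ in the same way.
> 3. (Update) $x_{k+1}=\Pi_{\mathcal X}(x_k-\eta_k\alpha_kAy_k)$ and $y_{k+1}=\Pi_{\mathcal Y}(y_k+\eta_k\beta_kA^\top x_k)$.

A *run* is a sequence generated under Assumption 1. WoLF-IGA is the small-step limit of Algorithm 1. Its *trajectories* are the Lipschitz curves $z:[0,\infty)\to\mathcal Z$ that satisfy

$$-\alpha Ay-\dot x\in N_{\mathcal X}(x),\qquad \beta A^\top x-\dot y\in N_{\mathcal Y}(y)\tag{4}$$

almost everywhere, for measurable rates $\alpha,\beta$ obeying steps 1 and 2. Here $N$ denotes the normal cone. Equivalently, each velocity is the projection of the scaled gradient onto the tangent cone. A trajectory exists from every initial point (see the remark after Lemma A.2).

**Theorem 3.1 (Main Theorem 1).** *For every matrix $A$, every reference equilibrium and every $r>1$, the following hold.*

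1. *The payoff converges to $\nu$ along every run and every trajectory. Trajectories satisfy $\int_0^\infty|\phi(z(t))-\nu|\,dt\le2/(r-1)$.*
2. *If $r<r_*$, every run and every trajectory converges to an equilibrium. If the equilibrium is also unique, every trajectory converges exponentially fast.*
3. *If $r\ge r_*$, some trajectory stays bounded away from $\mathcal Z^*$. If $r>r_*$, there is an initial point from which every trajectory does so.*
4. *If $r>\gamma^2$, there are $c>0$ and a nonempty relatively open set $\mathcal O\subset\mathcal Z$ with the following property. Every trajectory from $\mathcal O$, and every run from $\mathcal O$ with $\sum_k\eta_k^2\le c$, stays at distance at least $c$ from $\mathcal Z^*$.*

The next theorem estimates the threshold directly from the singular values.

**Theorem 3.2 (Main Theorem 2).** *If $m\ge2$, then*

$$\gamma^{\pi/2}\ \le\ \cot^2\frac{\pi}{2(1+\gamma)}\ \le\ r_*\ \le\ \gamma^2 .$$

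*Both exponents are optimal. We have $r_*=\gamma^2$ whenever $m=2$, and for every $c>\pi/2$ there is a game with $\gamma>1$ and $r_*<\gamma^c$.*

**Corollary 3.3.** *For Lebesgue-almost every $A$ of a given size, WoLF-IGA converges for all $r>1$ sufficiently close to $1$. In contrast, fix $r>1$ and let $A$ be an $n\times n$ matrix with independent standard Gaussian entries. Then the failure in Theorem 3.1(4) occurs with probability tending to one as $n\to\infty$.*

We comment on the proofs and on the scope of these results.

- **Why geodesics appear.** The WoLF rule makes $|p|$ integrable, so each player's distance to equilibrium converges separately. In the limit, both players move on spheres. After a linear change of variables, one strategy is a point of the ellipsoid and the other is proportional to its velocity. The gradient equations then say that the acceleration is normal to the ellipsoid.
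- **Why a large ratio hurts.** Following a given geodesic requires a particular ratio $\beta/\alpha$ at each time. Rapid switching can produce any ratio in $[1/r,r]$. Increasing $r$ therefore makes more geodesics available.
- **Why the gap matters.** We show that on every geodesic, two singular modes rotate at the same average speed. Rates within a factor $r$ of each other can synchronize two modes only if their singular values are close.
- **Scope.** The criterion for WoLF-IGA is exact. For the discrete algorithm we prove convergence when $r<r_*$ and failure when $r>\gamma^2$. We do not decide convergence of its strategies for $r\in[r_*,\gamma^2]$. This interval is a single point when $m=2$.

### 3.3 WoLF with a Moving Aspiration Level

Algorithm 1 has three weaknesses. It needs an equilibrium, its discontinuous switch sustains ties, and repeated singular values defeat it for every $r$. Algorithm 2 makes one change for each. A player now counts as losing when its payoff is worse than its recent average, which is an aspiration level in the sense of [BS00]. We scale $A$ so that its entries lie in $[-1,1]$, and write $\|x\|_w^2=\sum_iw_ix_i^2$.

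> **Algorithm 2: WoLF with a moving aspiration level**
>
> **Input:** $z_0\in\mathcal Z$, $\tau_0=0$, step sizes $\eta_k$.
>
> Draw $w\in[1,2]^{n_1}$ and $w'\in[1,2]^{n_2}$ uniformly and independently. For $k=0,1,\dots$:
> 1. (Rates) $\alpha_k=1+\frac14(\phi(z_k)-\tau_k)$ and $\beta_k=1-\frac14(\phi(z_k)-\tau_k)$.
> 2. (Update of $x$) $x_{k+1}=\arg\min_{x\in\mathcal X}\{\eta_k\alpha_k\langle Ay_k,x\rangle+\frac12\|x-x_k\|_w^2\}$.
> 3. (Update of $y$) $y_{k+1}=\arg\min_{y\in\mathcal Y}\{-\eta_k\beta_k\langle A^\top x_k,y\rangle+\frac12\|y-y_k\|_{w'}^2\}$.
> 4. (Aspiration) $\tau_{k+1}=\tau_k+\eta_k(\phi(z_k)-\tau_k)$.

Each player can compute $\tau_k$ from its own payoffs, and all rates lie in $[1/2,3/2]$.

**Theorem 3.4 (Main Theorem 3).** *For every $A$ with entries in $[-1,1]$, the following holds with probability one over $(w,w')$. From every initial point, and for all step sizes satisfying Assumption 1, the iterates of Algorithm 2 converge to an equilibrium and $\tau_k\to\nu$.*

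## 4 Examples

For $z\in\mathcal Z$, define coordinates $u,v\in\mathbb R^m$ by

$$u_j=\langle e_j,x-x^\circ\rangle,\qquad v_j=\langle f_j,y-y^\circ\rangle.\tag{5}$$

**One player has two actions.** Here $m\le1$, so WoLF-IGA converges for every $r>1$. This extends the zero-sum case of the Bowling–Veloso theorem to all $2\times n$ games.

**The game (1).** The unique equilibrium is uniform. We have $(\sigma_1,\sigma_2)=(4,6)$, with $e_1=f_1=(1,-1,0)/\sqrt2$ and $e_2=f_2=(1,1,-2)/\sqrt6$. Hence $r_*=9/4$. For small $\varepsilon>0$, a permanent tie is given by

$$u=\varepsilon(\cos\theta,\sin\theta),\qquad v=\varepsilon\,\frac{(3\sin\theta,\,-2\cos\theta)}{\sqrt{4+5\sin^2\theta}},\qquad \frac\beta\alpha=\frac{36}{(4+5\sin^2\theta)^2}\in\Big[\frac49,\frac94\Big].$$

Nearby games have fully mixed equilibria and nearby singular values. Convergence at $r=2$ and failure at $r=3$ therefore hold on an open set of games.

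**Rock-Paper-Scissors.** Here $\sigma_1=\sigma_2=\sqrt3$, so $r_*=1$ and every ratio fails. In the interior, $u_1v_2-u_2v_1$ is conserved whatever the learning rates are. Since the distance to equilibrium never increases, WoLF-IGA fails from almost every initial point near the equilibrium.

## A Proof for the Convergence of WoLF-IGA

The letter $C$ denotes constants that do not depend on time or on the step sizes. We view a run as a curve by placing $z_k$ at time $\sum_{l<k}\eta_l$, interpolating linearly, and holding the rates constant on each step. Runs and trajectories then have speed at most $C$.

Projection is nonexpansive, so for all $x'\in\mathcal X$,

$$\tfrac12\|x_{k+1}-x'\|^2\le\tfrac12\|x_k-x'\|^2-\eta_k\alpha_k\langle Ay_k,x_k-x'\rangle+C\eta_k^2.\tag{6}$$

Sum this inequality and replace the sum by an integral. Each full step contributes an error $O(\eta_k^2)$, and each of the two partial steps contributes $O(\eta_k)$. Thus, for $s<t$,

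$$\tfrac12\|x(t)-x'\|^2\le\tfrac12\|x(s)-x'\|^2-\int_s^t\alpha\langle Ay,x-x'\rangle+\operatorname{err}(s),\tag{7}$$

where $\operatorname{err}(s)\to0$ as $s\to\infty$. For a trajectory, (4) gives (7) with no error. The same statements hold for $y$, with $-A^\top x$ in place of $Ay$.

**Lemma A.1.** *Theorem 3.1(1) holds. Moreover, for every equilibrium $(x',y')$, both $\|x(t)-x'\|$ and $\|y(t)-y'\|$ converge.*

*Proof.* Every equilibrium satisfies $x'^\top Ay\le\nu\le x^\top Ay'$. Hence

$$\langle Ay,x-x'\rangle\ge p,\qquad\langle-A^\top x,y-y'\rangle\ge-p.\tag{8}$$

In particular, $M_x\ge p$ and $M_y\ge-p$. Writing $M^+=\max(M,0)$, the WoLF rule gives

$$\alpha M_x+\beta M_y=M_x+M_y+(r-1)(M_x^++M_y^+)\ge(r-1)|p|.$$

For a trajectory, adding the two versions of (7) at $z^*$ gives

$$(r-1)\int_0^\infty|p|\le\tfrac12\|z(0)-z^*\|^2\le2.$$

For a run, (6) gives $\sum_k\eta_k|p(z_k)|<\infty$, so again $\int_0^\infty|p|<\infty$. As $p$ is Lipschitz in time, $p\to0$.

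By (7) and (8), the quantity $\frac12\|x(t)-x'\|^2$ exceeds its value at time $s<t$ by at most $r\int_s^\infty|p|+\operatorname{err}(s)$. This bound tends to zero, so the quantity converges. The same argument applies to $y$. ∎

**Lemma A.2.** *There are times $t_n\to\infty$ such that $z(t_n+\cdot)$ converges locally uniformly to a Lipschitz curve satisfying (4), with measurable rates in $[1,r]$.*

*Proof.* Apply the Arzelà–Ascoli theorem to the shifted curves and weak-$*$ compactness in $L^\infty$ to the shifted rates. The limit satisfies (7) with no error. Differentiating at Lebesgue points gives $\langle-\alpha Ay-\dot x,\,x'-x\rangle\le0$ for all $x'\in\mathcal X$. The same holds for $y$, which proves (4). ∎

*Remark.* The same argument applies to runs from a fixed initial point as $\sup_k\eta_k\to0$. Wherever $M_x$ or $M_y$ is nonzero on the limit curve, the corresponding rate is eventually constant nearby. The limit therefore obeys the WoLF rule and is a trajectory.

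We next describe the motion on $\mathcal F$. By complementary slackness with $z^\circ$, every equilibrium $(x',y')$ has $Ay'$ equal to $\nu$ on $I$ and $A^\top x'$ equal to $\nu$ on $J$. So, in the coordinates (5), all equilibria have $u=v=0$, and

$$M_x=-M_y=p=u^\top\Sigma v\qquad\text{on }\mathcal F.\tag{9}$$

The gradient motion within $\mathcal F$ is

$$\dot x=-\alpha B(y-y^\circ),\qquad\dot y=\beta B^\top(x-x^\circ).\tag{10}$$

It fixes the components orthogonal to the singular vectors. On the remaining components it is the *reduced system*

$$\dot u=-\alpha\Sigma v,\qquad\dot v=\beta\Sigma u.\tag{11}$$

For solutions of (11) we write $p=u^\top\Sigma v$. Then

$$\tfrac{d}{dt}\|u\|^2=-2\alpha p,\qquad\tfrac{d}{dt}\|v\|^2=2\beta p,\qquad\dot p=\beta\|\Sigma u\|^2-\alpha\|\Sigma v\|^2.\tag{12}$$

By (9), the WoLF rule becomes $(\alpha,\beta)=(r,1)$ for $p>0$ and $(\alpha,\beta)=(1,r)$ for $p<0$.

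**Lemma A.3.** *Let a Lipschitz curve satisfy (4) with positive rates. Suppose that $\|z-z^\circ\|$ is constant and $(\alpha-\beta)p=0$ almost everywhere. Then the curve lies in $\mathcal F$ and satisfies (10). If also $(u,v)\equiv0$, the curve is a constant equilibrium.*

*Proof.* Let $\xi\in N_{\mathcal X}(x)$ and $\xi'\in N_{\mathcal Y}(y)$ be the two vectors in (4). Differentiating $-\frac12\|z-z^\circ\|^2$ gives

$$0=(\alpha-\beta)p+\alpha(\nu-x^{\circ\top}Ay)+\beta(x^\top Ay^\circ-\nu)+\langle\xi,x-x^\circ\rangle+\langle\xi',y-y^\circ\rangle.$$

The first term is zero and the other four are nonnegative, so all vanish. By (2), the second and third terms force $z\in\mathcal F$.

The linear function $\langle\xi,\cdot\rangle$ is maximized over $\mathcal X$ at $x$, and hence also at $x^\circ$. Since $x^\circ$ has support $I$, the vector $\xi$ is constant on $I$, so $P_I\xi=0$. Therefore

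$$\dot x=P_I\dot x=-\alpha P_IAy=-\alpha B(y-y^\circ).$$

The equation for $y$ follows in the same way. If $(u,v)\equiv0$, then $\dot z=0$, and (4) says that both players are best-responding. ∎

For $r\ge1$, an *$r$-tie* is a nonzero solution of (11) on $[0,\infty)$ with measurable rates in $[1,r]$ and $p\equiv0$.

**Lemma A.4.** *An $r$-tie exists if and only if $r\ge r_*$.*

*Proof.* Along a tie, $\|u\|$ and $\|v\|$ are constant by (12). Both are nonzero, since by (11) one vanishes identically only if the other does. As $u^\top\Sigma v=0$, this is impossible for $m\le1$. So assume $m\ge2$.

A unit-speed curve on the ellipsoid is a geodesic exactly when $q''=-\rho\Sigma^2q$ for some scalar function $\rho$. Differentiating $\|\Sigma q\|^2=1$ twice gives $\rho=\|\Sigma q'\|^2/\|\Sigma^2q\|^2$. This yields Joachimsthal's integral:

$$\big(\|\Sigma q'\|^2\,\|\Sigma^2q\|^2\big)'=2\langle\Sigma^4q,q'\rangle\big(\|\Sigma q'\|^2-\rho\|\Sigma^2q\|^2\big)=0.$$

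Thus $\rho$ is a positive constant times $\|\Sigma^2q\|^{-4}$, and the supremum in (3) equals $(\sup\rho/\inf\rho)^{1/2}$.

Given an $r$-tie, put $q=\Sigma^{-1}u/\|u\|$. This curve lies on the ellipsoid, and its arc length satisfies $\dot s=\alpha\|v\|/\|u\|$. Hence

$$q'=-\frac v{\|v\|},\qquad q''=-\frac\beta\alpha\,\frac{\|u\|^2}{\|v\|^2}\,\Sigma^2q.$$

By (12), $\beta/\alpha$ agrees almost everywhere with the continuous function $\|\Sigma v\|^2/\|\Sigma u\|^2$. So $q$ is a geodesic. Since $\beta/\alpha\in[1/r,r]$, we have $\sup\rho/\inf\rho\le r^2$, and thus $r_*\le r$.

Conversely, let $r\ge r_*$ and take a geodesic attaining (3). Choose $c>0$ such that $c^2\rho\in[1/r,r]$ throughout. Put

$$\alpha=\frac{1+r}{1+c^2\rho},\qquad\beta=c^2\rho\,\alpha,\qquad\dot s=c\alpha,\qquad u=\Sigma q(s),\qquad v=-cq'(s).$$

Both rates lie in $[1,r]$, the system (11) holds, and $p=-c\langle\Sigma^2q,q'\rangle=0$. ∎

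The rates just constructed satisfy $\alpha+\beta=1+r$. They are convex combinations of $(r,1)$ and $(1,r)$, so this tie is also a solution in Filippov's sense.

**Lemma A.5.** *There are $\delta>0$ and a neighborhood $\mathcal N$ of $z^\circ$ in which the following hold. Along a trajectory, the mass of $x$ outside $I$ and the mass of $y$ outside $J$ each decrease at rate at least $\delta$ while positive. In a sufficiently small step of a run, each decreases by at least $\delta\eta_k$ or ends at zero. On $\mathcal F$, trajectories follow (10), and runs with sufficiently small steps follow its Euler scheme.*

*Proof.* Write $g=Ay$. By (2), we can choose $\delta$ and $\mathcal N$ so that $g_i\le\nu+\delta$ on $I$, $g_i\ge\nu+3\delta$ off $I$, and the coordinates of $x$ in $I$ are bounded away from zero.

A projected step has the form $x_i\mapsto(x_i-\eta\alpha(g_i-\bar g))^+$ for some $\bar g\in[\min_i g_i,\max_i g_i]$. For small $\eta$, no coordinate in $I$ is truncated. If $\bar g\ge\nu+2\delta$, every coordinate in $I$ gains at least $\delta\eta$. Otherwise every coordinate outside $I$ loses at least $\delta\eta$ or ends at zero. Both cases give the claim.

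For a trajectory, at almost every time there is a number $\bar g$ with $\dot x_i=-\alpha(g_i-\bar g)$ where $x_i>0$, while $\dot x_i=0$ where $x_i=0$. The same two cases apply.

When the outside mass stays zero, $\bar g$ is the mean of $g$ on $I$, so the update direction is $-\alpha P_Ig$. The argument for $y$ is symmetric. ∎

**Proof of Theorem 3.1(2).** Take a limit curve from Lemma A.2. By Lemma A.1, it has $p\equiv0$ and constant distance to $z^\circ$. By Lemma A.3 it solves (11). Since $r<r_*$, Lemma A.4 forces $(u,v)\equiv0$, so the limit curve is an equilibrium $z'$. The distance $\|z(t)-z'\|$ converges by Lemma A.1 and tends to zero along a subsequence. Hence $z(t)\to z'$.

Now suppose that the equilibrium is unique. By Lemma A.5, a trajectory follows (10) after a finite time. The components fixed by (10) must be zero, because $z(t)\to z^\circ$. Under the WoLF rule, (11) is invariant under scaling, and $E=\frac12(\|u\|^2+\|v\|^2)$ satisfies $\dot E=-(r-1)|p|$.

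We claim that for some integer $n\ge2$, all solutions of this system satisfy $E(n)\le(1-1/n)E(0)$. Otherwise, for every $n$ there is a solution with $E(0)=1$ and $(r-1)\int_0^n|p|\le1/n$. A subsequential limit, taken as in Lemma A.2, would be an $r$-tie. This proves the claim, and iterating it gives exponential convergence. ∎

## B Proof for the Bounds on the Threshold

### B.1 The Upper Bound

The section of the ellipsoid by the coordinate plane $(j,j+1)$ is a geodesic, since the normal $\Sigma^2q$ stays in that plane. Along it, $\|\Sigma^2q\|^2$ ranges over $[\sigma_j^2,\sigma_{j+1}^2]$. Hence $r_*\le\gamma^2$. For $m=2$ every geodesic traverses this ellipse, so equality holds.

### B.2 The Lower Bound

The bound is trivial when $\gamma=1$, so assume $\gamma>1$. For $\lambda>0$ different from all $\sigma_j$, define

$$U_\lambda=\sum_j\frac{\sigma_j^2u_j^2}{\sigma_j^2-\lambda^2},\qquad V_\lambda=\sum_j\frac{\sigma_j^2v_j^2}{\sigma_j^2-\lambda^2},\qquad W_\lambda=\sum_j\frac{\lambda\sigma_ju_jv_j}{\sigma_j^2-\lambda^2},$$

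and put $\Phi_\lambda=U_\lambda V_\lambda-W_\lambda^2$. Along any solution of (11),

$$\dot U_\lambda=-2\alpha(p+\lambda W_\lambda),\qquad\dot V_\lambda=2\beta(p+\lambda W_\lambda),\qquad\dot W_\lambda=\lambda(\beta U_\lambda-\alpha V_\lambda).\tag{13}$$

It follows that

$$\dot\Phi_\lambda=2p\,(\beta U_\lambda-\alpha V_\lambda).\tag{14}$$

Fix an $r$-tie, so that each $\Phi_\lambda$ is constant. Each mode $(u_j,v_j)$ solves a linear equation, and so is either always zero or never zero. Discard the zero modes and relabel. Consecutive singular values still have ratio at least $\gamma$.

Let $\theta_j$ be a continuous argument of $u_j+\mathrm iv_j$, that is, its Prüfer angle. Then

$$\dot\theta_j=\sigma_j(\alpha\sin^2\theta_j+\beta\cos^2\theta_j)\ge\sigma_j.\tag{15}$$

In particular, each $u_j$ vanishes at some time.

**Lemma B.1.** *There is an index $j<m$ such that $\Phi_\lambda<0$ for all $\lambda\in(\sigma_j,\sigma_{j+1})$.*

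*Proof.* Suppose instead that each interval contains a point $\lambda_j$ with $\Phi_{\lambda_j}\ge0$. By (13) with $p=0$, the triple $(U,V,W)$ at $\lambda_j$ solves a homogeneous linear equation. It is therefore always zero or never zero. In the second case, $UV\ge W^2$ implies $U+V\ne0$, so $U+V$ has a fixed sign. Since $UV\ge0$, in both cases $U_{\lambda_j}$ is nonnegative at all times or nonpositive at all times.

Choose also $\lambda_0\in(0,\sigma_1)$ and $\lambda_m>\sigma_m$. Since $u\ne0$, we always have $U_{\lambda_0}>0>U_{\lambda_m}$. So there is a $j$ with $U_{\lambda_{j-1}}\ge0\ge U_{\lambda_j}$ at all times.

Take a time at which $u_j=0$. Then $\lambda\mapsto U_\lambda$ has no pole in $[\lambda_{j-1},\lambda_j]$, and it is strictly increasing there because $u\ne0$. This is a contradiction. ∎

**Lemma B.2.** *For this index $j$, the difference $\theta_{j+1}-\theta_j$ is bounded in time.*

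*Proof.* Consider

$$\zeta(\lambda,t)=(U_\lambda-V_\lambda+2\mathrm iW_\lambda)\prod_l(\sigma_l^2-\lambda^2).$$

This is a polynomial in $\lambda$ of degree less than $2m$, with coefficients continuous in $t$. It has no zero in $(\sigma_j,\sigma_{j+1})$, because $U=V$ and $W=0$ would give $\Phi\ge0$. At $\lambda=\sigma_l$ it equals a nonzero real constant times $(u_l+\mathrm iv_l)^2$.

Thus $\zeta$ has a continuous argument on the strip $[\sigma_j,\sigma_{j+1}]\times[0,\infty)$. On the two edges, this argument equals $2\theta_j$ and $2\theta_{j+1}$ up to additive constants. For fixed $t$, each linear factor of $\zeta$ changes its argument by at most $\pi$ across the interval. The arguments on the two edges therefore differ by at most $2m\pi$. ∎

We now compare the speeds of the two modes. Put $\kappa=(r-1)/(r+1)$, so that $|\alpha-\beta|\le\kappa(\alpha+\beta)$. In the time variable $s=\int\frac{\alpha+\beta}2\,dt$, equation (15) gives

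$$\sigma_l(1-\kappa|\cos2\theta_l|)\le\frac{d\theta_l}{ds}\le\sigma_l(1+\kappa|\cos2\theta_l|).$$

Each half-turn of mode $l$ therefore takes a time between $T(\kappa)/\sigma_l$ and $T(-\kappa)/\sigma_l$, where

$$T(\kappa)=\int_0^\pi\frac{d\theta}{1+\kappa|\cos2\theta|}=\frac{2\arccos\kappa}{\sqrt{1-\kappa^2}}.$$

Lemma B.2 forces $T(\kappa)/\sigma_j\le T(-\kappa)/\sigma_{j+1}$. Hence

$$\gamma\le\frac{T(-\kappa)}{T(\kappa)}=\frac\pi{\arccos\kappa}-1.$$

This says that $\kappa\ge\cos\frac\pi{1+\gamma}$, or equivalently $r\ge\cot^2\frac\pi{2(1+\gamma)}$. By Lemma A.4 we may take $r=r_*$.

Finally, let $h=(\gamma-1)/(\gamma+1)$. Euler's product for the cosine gives $\cos(\pi s/2)\le1-s^2$ on $[0,1]$. Therefore

$$\log\cot^2\frac\pi{2(1+\gamma)}=\int_0^h\frac{\pi\,ds}{\cos(\pi s/2)}\ge\int_0^h\frac{\pi\,ds}{1-s^2}=\frac\pi2\log\gamma.$$

### B.3 Optimality of the Exponent $\pi/2$

Any positive numbers $\sigma_1,\dots,\sigma_m$ occur in some game. Take $A=\sum_j\sigma_je_je_j^\top$, where the $e_j$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{m+1}$. The uniform pair is then an equilibrium, and $B=A$. So it suffices to construct suitable ties. We make $\beta/\alpha$ close to $1$ plus a small square wave.

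Let $\mathcal H^k$ be the subspace of the Sobolev space $H^k$ consisting of even, $\pi$-periodic functions of mean zero. For small $g\in\mathcal H^1$, consider the eigenvalue problem

$$-\psi''=\mu(1+g)\psi.$$

For $n\ge1$, restrict it to the even, or to the odd, functions satisfying $\psi(s+\pi)=(-1)^n\psi(s)$. Multiplication by $g$ preserves these spaces. At $g=0$, the eigenvalue $n^2$ is simple in each of them, with eigenfunction $\cos ns$ or $\sin ns$.

By the implicit function theorem, these eigenpairs continue smoothly in $g$, with eigenfunctions $C_n(g),S_n(g)\in H^3$. We normalize the coefficient of $\cos ns$ or $\sin ns$ to be $1$. The squares of these functions are even and $\pi$-periodic. They depend smoothly on $g$ because $H^3$ is a Banach algebra.

The first variations of $C_1$ and $S_1$ solve $-\delta\psi''-\delta\psi=(\delta\mu+g)\psi$. In the direction $g=\cos2ns$ with $n\ge2$, we obtain $\delta\mu=0$ and

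$$\delta C_1=\frac{\cos(2n+1)s}{8n(n+1)}+\frac{\cos(2n-1)s}{8n(n-1)},\qquad\delta S_1=\frac{\sin(2n+1)s}{8n(n+1)}-\frac{\sin(2n-1)s}{8n(n-1)}.$$

For $n=1$ the second terms are absent, and $\delta\mu$ equals $-\frac12$ for $C_1$ and $+\frac12$ for $S_1$. The derivative of $C_1^2+S_1^2$ at $g=0$ therefore maps $\cos2ns$ to $d_n\cos2ns$, where

$$d_1=\frac18,\qquad d_n=\frac1{2(n^2-1)}\quad(n\ge2).$$

Since $d_n$ is positive and of order $n^{-2}$, this derivative is an isomorphism from $\mathcal H^1$ onto $\mathcal H^3$.

Let $F=\sum_{n=1}^NF_n\cos2ns$ be a Fejér mean of $\operatorname{sign}(\cos2s)$. Then $|F|\le1$, and $F_1$ is positive and tends to $4/\pi$ as $N\to\infty$. Let $\psi_n=S_n$ if $F_n\ge0$ and $\psi_n=C_n$ otherwise. Define

$$G(g,\varepsilon)=C_1(g)^2+S_1(g)^2+2\varepsilon\sum_{n=1}^Nd_n|F_n|\,\psi_n(g)^2.$$

Modulo constants, $G(0,0)=0$ and $\partial_\varepsilon G(0,0)=-\sum_nd_nF_n\cos2ns$. Apply the implicit function theorem to $G$ minus its mean. It gives $g_\varepsilon=\varepsilon F+O(\varepsilon^2)$ in $\mathcal H^1$, and hence uniformly, such that $G(g_\varepsilon,\varepsilon)$ is constant in $s$.

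For small $\varepsilon>0$, write this constant function as $\sum_ju_j^2$. The $u_j$ are multiples of $C_1$, of $S_1$, and of those $\psi_n$ with $n\ge2$ and $F_n\ne0$. Let $\sigma_j^2$ be their eigenvalues, and put $v_j=-u_j'/\sigma_j$. Then (11) holds with rates $(1,1+g_\varepsilon)$, and $p\equiv0$ because $\|u\|$ is constant.

A change of time divides both rates by $\min(1,1+g_\varepsilon)$. This gives an $r$-tie with $r\le1+\varepsilon+O(\varepsilon^2)$.

The two smallest singular values are $1\mp\varepsilon F_1/4+O(\varepsilon^2)$. The others tend to distinct integers that are at least $2$. Hence $\log\gamma=\varepsilon F_1/2+O(\varepsilon^2)>0$, and

$$\frac{\log r_*}{\log\gamma}\le\frac2{F_1}+O(\varepsilon).$$

Taking $N$ large and then $\varepsilon$ small brings the right side below any $c>\pi/2$. This completes the proof of Theorem 3.2. ∎

## C Proof for the Non-convergence of WoLF-IGA

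Every equilibrium has $u=v=0$, so $\|(u,v)\|$ is a lower bound on the distance to $\mathcal Z^*$. Under the WoLF rule, (12) gives

$$p\dot p\le-\Delta|p|,\qquad\Delta:=\min\{r\|\Sigma v\|^2-\|\Sigma u\|^2,\ \ r\|\Sigma u\|^2-\|\Sigma v\|^2\}.\tag{16}$$

### C.1 Proof of Theorem 3.1(3)

Take an $r_*$-tie and scale it down until the curve

$$z=z^\circ+\Big(\sum_ju_je_j,\ \sum_jv_jf_j\Big)$$

lies in a compact subset of $\mathcal F\cap\mathcal N$. The vector $-\alpha Ay-\dot x=-\alpha(Ay-P_IAy)$ is constant on $I$ and smaller outside $I$. It therefore belongs to $N_{\mathcal X}(x)$, and the same holds for $y$. By (9), both players are tied, so the rates are allowed for every $r\ge r_*$. This is a trajectory with $\|u\|$ constant and positive.

Now let $r>r_*$. On the closure of the orbit, $\|\Sigma v\|^2/\|\Sigma u\|^2\in[1/r_*,r_*]$. Hence $\Delta>0$ on a neighborhood of this closure within $\mathcal N$.

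Consider any trajectory with the same initial point. While it is in that neighborhood, it stays in $\mathcal F$ by Lemma A.5 and keeps $p=0$ by (16). By (12), it is then a time change of an integral curve of the smooth field

$$(u,v)\mapsto\Big(-\Sigma v,\ \frac{\|\Sigma v\|^2}{\|\Sigma u\|^2}\,\Sigma u\Big).$$

So it follows the same orbit and never leaves the neighborhood. ∎

### C.2 Proof of Theorem 3.1(4)

Write $\omega=(u,v)$. We first treat the reduced system (11) and its Euler scheme, both under the WoLF rule.

**Lemma C.1.** *Let $r>\gamma^2$. There is a point $\bar\omega$ such that all solutions starting near $\bar\omega$ satisfy $\frac12\le\|\omega\|\le3$ forever. The same holds for the Euler scheme if $\sum_k\eta_k^2$ is small enough.*

*Proof.* Choose $j$ with $\sigma_{j+1}/\sigma_j=\gamma$. Let $\bar\omega$ have $u_j=v_{j+1}=1$ and all other coordinates zero.

*Case $\gamma=1$.* Put $L=u_jv_{j+1}-u_{j+1}v_j$, so that $L(\bar\omega)=1$. In continuous time, $L$ is conserved and $\|\omega\|$ does not increase. An Euler step multiplies $L$ by $1+\eta_k^2\alpha_k\beta_k\sigma_j^2$, and multiplies $\|\omega\|^2$ by at most $1+\eta_k^2r^2\sigma_m^2$. Since $\|\omega\|^2\ge2|L|$, the claim follows.

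*Case $\gamma>1$.* For a small $\varepsilon>0$ and each $l\notin\{j,j+1\}$, define $\lambda_l>0$ and a sign $s_l$ by

$$s_l=\begin{cases}+1,&l<j,\\-1,&l>j+1,\end{cases}\qquad\lambda_l^2=\sigma_l^2+s_l\varepsilon.$$

Let $D$ be the bounded open set on which

$$\big|\|u\|^2-1\big|<\varepsilon,\qquad\big|\|v\|^2-1\big|<\varepsilon,\qquad s_lU_{\lambda_l}>0,\qquad s_lV_{\lambda_l}>0$$

for all these $l$. Then $\bar\omega\in D$. Also $\Phi_{\lambda_l}(\bar\omega)>0$, since $W_{\lambda_l}(\bar\omega)=0$.

The $l$-th term of $s_lU_{\lambda_l}$ is $-\sigma_l^2u_l^2/\varepsilon$. The other terms are bounded on $D$, uniformly for small $\varepsilon$. Hence $u_l^2=O(\varepsilon)$ on $D$, and likewise $v_l^2=O(\varepsilon)$. Both $\|\Sigma u\|^2$ and $\|\Sigma v\|^2$ therefore lie within $O(\varepsilon)$ of $[\sigma_j^2,\sigma_{j+1}^2]$. Since $r\sigma_j^2>\sigma_{j+1}^2$, we can fix $\varepsilon<1/2$ so that $\Delta\ge c_0>0$ on $D$.

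Let $H=(\|u\|^2,\|v\|^2,(\Phi_{\lambda_l})_l)$. Choose $h>0$ smaller than $\varepsilon$ and than every $\Phi_{\lambda_l}(\bar\omega)$. The set

$$K=\{\omega\in\overline D:\ \|H(\omega)-H(\bar\omega)\|_\infty\le h\}$$

is compact. It is contained in $D$, because $\Phi_{\lambda_l}>0$ prevents $U_{\lambda_l}$ and $V_{\lambda_l}$ from vanishing.

For an Euler step from $K$, equations (12), (14) and (16) and Taylor's formula give

$$p_{k+1}^2\le p_k^2-2c_0\eta_k|p_k|+C\eta_k^2,\qquad\|H(\omega_{k+1})-H(\omega_k)\|_\infty\le C(\eta_k|p_k|+\eta_k^2).$$

If $\omega_0,\dots,\omega_k\in K$, summing these inequalities yields

$$\|H(\omega_{k+1})-H(\omega_0)\|_\infty\le C\Big(p_0^2+\sum_l\eta_l^2\Big).$$

Recall that $p(\bar\omega)=0$. Take $\omega_0$ close to $\bar\omega$ and $\sum_l\eta_l^2$ small. Then $\|H(\omega_{k+1})-H(\bar\omega)\|_\infty\le h/2$, and every step is shorter than the distance from $K$ to the complement of $D$. Thus $\omega_{k+1}\in K$, and induction applies.

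In continuous time the same estimates hold, without the $\eta_k^2$ terms, up to the first exit from $D$. They keep the solution in $K$, so no exit occurs. ∎

We now return to the game. The reduced system and its Euler scheme are invariant under scaling. Choose $b>0$ so small that the points of $\mathcal Z$ within distance $4b$ of $z^\circ$ lie in $\mathcal N$, and so that $\bar z=z^\circ+b(e_j,f_{j+1})$ lies in $\mathcal F$.

Start within distance $\varepsilon'$ of $\bar z$ in $\mathcal Z$. By Lemma A.5, the motion reaches $\mathcal F$ after travelling a distance $O(\varepsilon'+\sup_k\eta_k)$, where the second term is absent for trajectories. From then on, while in $\mathcal N$, the coordinates $(u,v)$ follow the reduced dynamics and the other components are constant.

For small $\varepsilon'$ and small $\sum_k\eta_k^2$, Lemma C.1 gives $b/2\le\|(u,v)\|\le3b$. The motion therefore stays in $\mathcal N$, at distance at least $b/2$ from $\mathcal Z^*$. ∎

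### C.3 Proof of Corollary 3.3

For almost every $A$, each of the finitely many matrices $P_{I'}AP_{J'}$ has distinct nonzero singular values. Then $\gamma>1$, and the first claim follows from Theorems 3.1 and 3.2.

Now let $A$ be Gaussian. We show that $\Pr(\gamma^2\ge r)\to0$.

Almost surely $|I|=|J|$. Indeed, if $|I|>|J|$, the relation $A_{IJ}y^\circ_J=\nu\mathbf 1$ makes $\mathbf 1$ and the columns of $A_{IJ}$ linearly dependent. This has probability zero for each fixed pair of such sets. The other case is symmetric. Write $k=|I|=|J|$.

Wendel's theorem [Wen62] states that $n$ independent standard Gaussian vectors in $\mathbb R^k$ lie in a common half-space through the origin with probability $2^{1-n}\sum_{i<k}\binom{n-1}i$. This is at most $2^{1-n}n^k$. If $\nu\ge0$, then $Ay^\circ\ge0$, so the rows of $A$ restricted to $J$ lie in such a half-space. If $\nu\le0$, the same holds for the columns restricted to $I$. A union bound gives

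$$\Pr(k\le\sqrt n)\le2\sqrt n\cdot2^{1-n}n^{2\sqrt n}\to0.$$

Fix sets $I',J'$ of size $m+1$. In orthonormal bases of $T_{I'}$ and $T_{J'}$, the map $P_{I'}AP_{J'}$ is an $m\times m$ standard Gaussian matrix $G$. By Gram–Schmidt, $|\det G|$ is a product of independent chi variables with $1,\dots,m$ degrees of freedom. Hence $\mathbb E|\det G|^{-1/2}\le C^m$ for an absolute constant $C$.

With probability tending to one, $\|A\|\le n^2$. On this event, if all consecutive singular values of $G$ have ratio at least $\sqrt r$, then $|\det G|\le n^{2m}r^{-m(m-1)/4}$. By Markov's inequality, this determinant bound has probability at most $(Cn)^mr^{-m(m-1)/8}$. There are at most $n^{2m+2}$ pairs $I',J'$, and

$$\sum_{\sqrt n-1\le m<n}n^{2m+2}(Cn)^m\,r^{-m(m-1)/8}\to0.\qquad∎$$

## D Proof for the Convergence of WoLF with a Moving Aspiration Level

In this appendix, norms and inner products of strategies are weighted by $w$ and $w'$. We define $\sigma_j,u_j,v_j$ from the singular value decomposition of the bilinear form $x^\top Ay$ on $T_I\times T_J$ in these inner products. Its rank $m$ does not depend on the weights.

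**Lemma D.1.** *With probability one, $\sigma_1,\dots,\sigma_m$ are distinct.*

*Proof.* Assume $m\ge2$ and fix $w'$. Parametrize $T_I$ by dropping one coordinate $i_0\in I$, and let $d=|I|-1$. The Gram matrix of the weighted norm is

$$G_w=\operatorname{diag}(w_i)_{i\in I\setminus\{i_0\}}+w_{i_0}\mathbf 1\mathbf 1^\top.$$

The numbers $\sigma_j^2$ are the nonzero eigenvalues of $G_w^{-1}Q$, where $Q$ is positive semidefinite, has rank $m$, and does not depend on $w$. The discriminant of the polynomial $\lambda^{m-d}\det(\lambda\,\mathrm{Id}-G_w^{-1}Q)$ is a rational function of $w$. It suffices to show that this function is not identically zero.

At $w_{i_0}=0$, the matrix $G_w^{-1}$ is an arbitrary invertible diagonal matrix $\Lambda$, and the discriminant is a polynomial in $\Lambda$. So we need only find one diagonal $\Lambda$, possibly singular, for which $\Lambda Q$ has $m$ distinct nonzero eigenvalues.

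Choose $m$ indices on which the principal submatrix of $Q$ is positive definite. Starting from $\Lambda=0$, make these $m$ diagonal entries positive one at a time, each sufficiently small. Each step increases the rank of $\Lambda^{1/2}Q\Lambda^{1/2}$ by one. By continuity, the old nonzero eigenvalues remain distinct and the new one is smaller than all of them. ∎

**Proof of Theorem 3.4.** Fix weights as in Lemma D.1, and write $\phi_k=\phi(z_k)$. For an equilibrium $z'$, put

$$\Psi_k=\tfrac12\|z_k-z'\|^2+\tfrac14(\tau_k-\nu)^2.$$

Inequality (6) holds in the weighted norms, with the same pairing $(Ay_k)^\top(x_k-x')$. Using (8) and $\alpha_k-\beta_k=\frac12(\phi_k-\tau_k)$, we obtain

$$\begin{aligned}\Psi_{k+1}-\Psi_k&\le-\tfrac12\eta_k(\phi_k-\tau_k)(\phi_k-\nu)+\tfrac12\eta_k(\tau_k-\nu)(\phi_k-\tau_k)+C\eta_k^2\\&=-\tfrac12\eta_k(\phi_k-\tau_k)^2+C\eta_k^2.\end{aligned}$$

Thus $\Psi_k$ converges for every equilibrium $z'$, and $\sum_k\eta_k(\phi_k-\tau_k)^2<\infty$. Since $\phi-\tau$ is Lipschitz in interpolated time, $\phi_k-\tau_k\to0$.

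Take a limit curve of $(z,\tau)$ as in Lemma A.2. On it, $\alpha=\beta=1$, the function $\tau$ is constant, and $\phi\equiv\tau$. Convergence of $\Psi_k$ for $z'=z^\circ$ shows that $\|z-z^\circ\|$ is constant as well.

The proof of Lemma A.3 applies with $\xi=-Ay-\operatorname{diag}(w)\dot x$. It shows that the curve lies in $\mathcal F$ and that $\langle e,\dot x\rangle_w=-e^\top A(y-y^\circ)$ for all $e\in T_I$. The corresponding identity holds for $y$. So (11) holds with unit rates, and $u_j+\mathrm iv_j=c_je^{\mathrm i\sigma_jt}$ for some $c_j\in\mathbb C$. Hence

$$p=\tfrac12\sum_j\sigma_j\operatorname{Im}\big(c_j^2e^{2\mathrm i\sigma_jt}\big).$$

This function is constant, and its frequencies are distinct and positive. Therefore every $c_j$ is zero.

As in Lemma A.3, the limit curve is then an equilibrium $z'$, with $\tau=\nu$. For this equilibrium, $\Psi_k$ converges and has a subsequence tending to zero. Hence $z_k\to z'$ and $\tau_k\to\nu$. ∎
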